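# The Two-Armed Bernoulli Bandit Has No Small Least Favorable Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of the two-armed Bernoulli bandit with horizon $T$ is the value of a linear program with one regret constraint for each pair of arm means. Computations keep only finitely many of these constraints. We prove that recovering the exact value requires $\Omega(\sqrt T)$ of them, however they are chosen. Equivalently, every least favorable prior has $\Omega(\sqrt T)$ support points, and so every minimax policy has $\Omega(\sqrt T)$ worst-case instances. Approximation behaves differently: at all long horizons, $O(\varepsilon^{-7})$ constraints give relative error $\varepsilon$, while any fixed number leaves a relative error bounded away from zero. The proof shows that a sparse least favorable prior would require a minimax policy to make two incompatible choices near the end of the horizon.

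## 1. Introduction

In the two-armed Bernoulli bandit, a decision maker divides $T$ trials between two alternatives with unknown success probabilities and sees each outcome before the next choice. Regret is the expected number of successes lost by not using the better alternative throughout. The smallest achievable worst-case regret $V_T$ has been known to have order $\sqrt T$ since Vogel (1960). Much less is known about the instances that determine it.

Liu, Wang, Kuhn and Wiesemann (2026) write $V_T$ as the value of a semi-infinite linear program, with one regret constraint for each mean vector. They solve it on a finite grid for horizons up to 200 and use the solution to benchmark their index policy. For the single-armed version of the program, they also bound the grid error.

By duality, a finite set of mean vectors loses nothing exactly when it supports a least favorable prior. Two vectors already give the correct order $\sqrt T$, so one might hope to replace the grid by a handful of well-placed points. This raises the question:

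> *How many regret constraints does the two-armed minimax program need?*

We show that exactness requires at least $c\sqrt T$ constraints, where $c>0$ is absolute. In fact, the larger of the two means must take that many different values. Thus an exact product grid needs $\Omega(\sqrt T)$ coordinate values, and a method that generates one constraint at a time needs $\Omega(\sqrt T)$ iterations to reach $V_T$. We also show that a fixed relative accuracy requires only a horizon-independent number of constraints, which must grow as the accuracy improves.

The second result explains the difficulty of the first. Almost all the support points we must find are unnecessary for approximating the value, and their weights may be exponentially small. We detect them through their effect on the policy.

Suppose the arms have nearly equal empirical means late in the horizon, but unequal sample sizes. Minimaxity forces the policy to prefer the empirical leader, because it must be nearly optimal against a prior spread evenly along the diagonal $p_1=p_2$. A prior whose mass rises steeply along the diagonal instead favors the less sampled arm. We prove that a sparse least favorable prior has such a rise at a location where both requirements apply.

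Section 2 discusses earlier work. Section 3 studies least favorable priors, and Section 4 their local limits. Section 5 states and proves the main theorems. Appendix A proves the supporting results.

## 2. Literature review

### 2.1. Minimax bandit problems.

Vogel (1960) and Bather (1983) bound the asymptotic two-armed minimax regret. Feldman (1962) solves the Bayesian problem for a prior on a mean vector and its mirror image, and Kobzar and Kohn (2022) analyze the symmetric two-point problem asymptotically. Fabius and van Zwet (1970) solve the unrestricted minimax problem for $T\le4$. Later computations by Kolnogorov, reviewed in Liu et al. (2026, Section 2.2), search over finitely supported priors. We know of no earlier lower bound on the support size that grows with $T$.

The closest structural result is due to Kolnogorov (2011). For Gaussian rewards, he shows that the worst-case prior can be taken symmetric and asymptotically uniform in the common level of the arms. That is a sufficiency statement. Ours is a necessary condition on every least favorable prior of the finite Bernoulli problem.

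### 2.2. Least favorable priors and proof techniques.

Least favorable priors for a bounded normal mean are studied by Casella and Strawderman (1981) and Bickel (1981). Our use of measures with growing mass and vanishing excess risk follows the admissibility arguments of Blyth (1951) and Brown (1971). Gaussian local limits of bandit problems are developed by Kuang and Wager (2024) and Adusumilli (2025); we prove the limiting facts we need directly. We also use Vogel's paired test and the reward-shortfall stopping rule of Liu et al. The latter lets us perturb a minimax policy at a controlled cost, whatever the gap.

## 3. The Two-Armed Program and Its Least Favorable Priors

Random variables carry a tilde. The positive constants $c,C$ do not depend on $T$ and may change between appearances. Auxiliary statements concern sufficiently large $T$.

### 3.1. Model and duality

For $\mathbf p\in[0,1]^2$, write
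$$p^\star=\max\{p_1,p_2\},\qquad \Delta=|p_1-p_2|,\qquad g=\sqrt T\,\Delta .$$
Arm $k$ has a *tape* of independent $\operatorname{Ber}(p_k)$ rewards, and each pull reads its next entry. A possibly randomized policy $\pi$ with actions $\tilde a_t$ has regret $R(\pi,\mathbf p)=\mathbb E_{\mathbf p}\sum_{t\le T}(p^\star-p_{\tilde a_t})$.

For a finite measure $\mu$, let $R(\pi,\mu)=\int R(\pi,\mathbf p)\,d\mu$, and let $B(\mu)=\min_\pi R(\pi,\mu)$ be the Bayes risk. Every policy is a mixture of finitely many deterministic ones. The minimax theorem therefore gives, for compact $\mathcal P\subseteq[0,1]^2$,
$$V_T(\mathcal P):=\min_\pi\max_{\mathbf p\in\mathcal P}R(\pi,\mathbf p)=\max_{\text{priors }\mu\text{ on }\mathcal P}B(\mu).\tag{1}$$
This is the value of the two-armed program of Liu et al. with regret constraints imposed only on $\mathcal P$. Put $V_T=V_T([0,1]^2)$. By Auer et al. (2002, Theorem 5.1) and Liu et al. (2026, Theorem 2), there are absolute positive constants with
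$$c_0\sqrt T\le V_T\le C_0\sqrt T.\tag{2}$$

For each $T$, fix a minimax policy $\pi^\star$. Define its *excess risk* by $\mathcal E(\mu)=R(\pi^\star,\mu)-B(\mu)$. This functional is positively homogeneous and subadditive.

A prior $\lambda$ is *least favorable* if $B(\lambda)=V_T$. Then $V_T=B(\lambda)\le R(\pi^\star,\lambda)\le V_T$. Since regret is continuous and at most $T\Delta$,
$$\mathcal E(\lambda)=0,\qquad\text{and}\qquad R(\pi^\star,\mathbf p)=V_T,\quad g\ge c_0\quad\text{on }\operatorname{supp}\lambda.\tag{3}$$
A measure is *symmetric* if exchanging the arms preserves it. Because $B$ is concave, averaging $\lambda$ with its mirror image gives a symmetric least favorable prior, with the same values of $p^\star$. From now on $\lambda$ is symmetric and least favorable.

### 3.2. Two sampling rules and a translation

A *probe* with level $\ell\in[0,1]$, tolerance $b>0$ and length $m$ pulls one arm at most $m$ times. It *fails*, and stops, once the successes in its first $n$ pulls number at most $\ell n-b$. Let $p$ be the arm's mean and $\tilde n$ the number of pulls. Liu et al. (2026, Lemma 2 and the proof of Proposition 2) show that the failure probability is at most $e^{-8b(p-\ell)}$ when $p>\ell$, and that $(\ell-p)\mathbb E\tilde n\le b+1$. Hence, for every $p'$,
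$$(p'-p)\,\mathbb E\tilde n\le b+1+m(p'-\ell)_+.\tag{4}$$

The *paired test* with integer threshold $b\ge1$ pulls the arms in pairs until their success totals differ by $b$. Wald's identity bounds the regret of these pulls by $b$. For $\Delta>0$, the better arm's lead is a random walk whose downward and upward step probabilities have ratio $(1-\Delta/p^\star)(1-\Delta/(1-p^\star+\Delta))$. The gambler's ruin bound gives
$$\mathbb P(\text{the worse arm wins})\le e^{-b\Delta/v},\qquad v=\min\{p^\star,1-p^\star+\Delta\}\le1.\tag{5}$$

**Lemma 1.** *There is an absolute $a\in(0,1/2)$ such that every prior $\mu$ with $B(\mu)\ge V_T/2$ gives mass at least $a$ to*
$$\mathcal M=\{\mathbf p:\ a\le p^\star\le1-a,\ \ a\le g\le1/a\}.$$

**Lemma 2.** *Let $\gamma\in[0,1)$ and $w\in[0,1]$. If $\mu'$ is the image of $\mu$ under $p_k\mapsto(1-\gamma)p_k+\gamma w$, $k=1,2$, then $B(\mu')\ge(1-\gamma)B(\mu)$.*

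Thus a hard prior stays hard when it is moved a short distance along the diagonal.

### 3.3. Reweighting a least favorable prior

We need to examine parts of $\lambda$ that may have exponentially small mass. The next two results control $\lambda$ after such parts are magnified.

**Proposition 1.** *Let $s=c_0/64$. Suppose $\phi:\mathbb R\to(0,\infty)$ is nonincreasing and $\log\phi$ is $s\sqrt T$-Lipschitz. Then, with an absolute constant $C$,*
$$\int_{\{g\ge L\}}\phi(p^\star)\,d\lambda\le\frac CL\int\phi(p^\star)\,d\lambda\qquad\text{for all }L>0.$$

**Proposition 2.** *Let $0<h_T\to0$, and let $\mu_T$ be the prior proportional to $e^{-h_T\sqrt T p^\star}\lambda$. Then $V_T-B(\mu_T)=o(\sqrt T)$.*

Proposition 2 is not a continuity statement. Its weights can differ by a factor of $e^{h_T\sqrt T}$, so $\mu_T$ need not be close to $\lambda$. Both proofs rely on the exact equalities in (3).

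## 4. From Least Favorable Priors to Local Limits

Limits in this section are taken along an arbitrary sequence of horizons tending to infinity.

### 4.1. Anchors

Let $W_T\to\infty$ with $W_T^2=o(\sqrt T)$. A sequence $(x'_T)$ is an *anchor of width $W_T$* if there are symmetric priors $\mu'_T$ such that
$$V_T-B(\mu'_T)=o\!\left(\frac{\sqrt T}{W_T}\right),\qquad \liminf_T\,\mu'_T\!\left(\mathcal M\cap\Big\{|p^\star-x'_T|\le \frac{2W_T}{\sqrt T}\Big\}\right)>0.\tag{6}$$
The first condition lets us superpose translates of $\mu'_T$, with total mass of order $W_T$, at negligible excess risk.

**Proposition 3.** *Let $\mu_T$ be symmetric priors with $V_T-B(\mu_T)=o(\sqrt T/W_T)$ and $\mu_T(g\ge L)\le C/L$ for all $L>0$. Then there is an anchor of width $W_T$ with*
$$\mu_T\big(|p^\star-x'_T|\le2W_T/\sqrt T\big)\ge a/(4T).$$

### 4.2. Bayes limits

Given centers $x_T\to x\in(0,1)$, introduce local coordinates $q_k=\sqrt T(p_k-x_T)$, and write $q^\star=\max\{q_1,q_2\}$. A measure $\rho$ on $\mathbb R^2$ is a *Bayes limit at $(x_T)$* if it is the vague limit, in these coordinates, of symmetric finite measures $\rho_T$ satisfying
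$$\mathcal E(\rho_T)=o(\sqrt T),\qquad \rho_T(\|\mathbf q\|\le r)\le Ce^{Cr}\quad\text{for all }r\ge0.\tag{7}$$
The growth bound guarantees vague convergence along a subsequence.

Write $\mathbf q=(t+\xi,t-\xi)$. We distinguish two kinds of limit:

- A limit is *flat* if it equals $dt\otimes\nu_0(d\xi)$, with $\nu_0$ finite, symmetric and $\nu_0(\xi\ne0)>0$.
- A limit $\rho$ is *left-finite* if $\rho(q^\star\le0)<\infty$ and $\rho(\xi\ne0)>0$.

**Proposition 4.** *If $(x'_T)$ is an anchor of width $W_T$ and $W_T|x_T-x'_T|\to0$, then along a subsequence there is a flat Bayes limit at $(x_T)$.*

**Proposition 5.** *A flat Bayes limit and a left-finite Bayes limit cannot exist at the same centers.*

The two limits recommend different arms at certain near-ties. The main work in Proposition 5 is to show that the policy, which controls its own sampling, cannot avoid these states.

## 5. The Number of Regret Constraints

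### 5.1. Exact and approximate solutions

**Theorem 1.** *There is an absolute $c>0$ such that, for every $T$, the function $p^\star$ takes at least $c\sqrt T$ distinct values on the support of every least favorable prior. Consequently,*
$$c\sqrt T\ \le\ \min\{|\mathcal P|:V_T(\mathcal P)=V_T\}\ \le\ T^2+T+1,$$
*and every minimax policy attains its worst-case regret at $c\sqrt T$ or more mean vectors.*

**Theorem 2.**

*(a) For each $\varepsilon\in(0,1)$ and all sufficiently large $T$, some set with $|\mathcal P|\le C\varepsilon^{-7}$ satisfies $V_T(\mathcal P)\ge(1-\varepsilon)V_T$. Here $C$ is absolute.*

*(b) For each $N$ there is $\varepsilon_N>0$ such that, for all sufficiently large $T$, every set with $|\mathcal P|\le N$ satisfies $V_T(\mathcal P)\le(1-\varepsilon_N)V_T$.*

**Remark.** The lower bounds use compactness and do not give numerical constants. We do not determine the exact order between $\sqrt T$ and $T^2$, and we do not treat three or more arms.

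### 5.2. Proof of Theorem 1

The upper bound is a standard dimension count. Every regret function is a linear combination of the $T(T+1)$ continuous functions $(p_1-p_2)_\pm\,p_1^ip_2^j$ with $i+j\le T-1$. By Carathéodory's theorem, a prior on at most $T(T+1)+1$ points matches their integrals under $\lambda$. That prior is least favorable.

By (1) and (3), it remains to prove the first assertion. Suppose that, along a sequence of horizons, $p^\star$ takes only $N=o(\sqrt T)$ values on $\operatorname{supp}\lambda$. Choose $h=h_T\to0$ so that
$$\frac{h^2\sqrt T}{N+\log T}\to\infty.\tag{8}$$

#### An anchor with little mass to its left

Let $\phi(u)=e^{-h\sqrt Tu}$, and let $\mu_T$ be the prior proportional to $\phi(p^\star)\lambda$. By Proposition 2, we can take $W=W_T\to\infty$ so slowly that
$$Wh\to0,\qquad W^2=o(\sqrt T),\qquad V_T-B(\mu_T)=o(\sqrt T/W).$$
Propositions 1 and 3 then supply an anchor $(x'_T)$ of width $W$. Define
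$$u_j=x'_T+\frac{2W+j}{\sqrt T},\qquad F(j)=\log\lambda(p^\star\le u_j),\qquad j\in\mathbb Z.$$
The mass bound in Proposition 3 and the monotonicity of $\phi$ give
$$\phi(u_j)e^{F(j)}\le\int\phi(p^\star)\,d\lambda\le\frac{4T}{a}\,\phi\!\left(x'_T-\frac{2W}{\sqrt T}\right)e^{F(0)}.$$
Thus $F(0)$ is finite and, for large $T$,
$$F(j)\le F(0)+hj+2\log T\qquad\text{for all }j\in\mathbb Z.\tag{9}$$

#### A steep rise near the anchor

By (9), $F$ increases by at least $h^2\sqrt T-2\log T$ between $-\lceil h\sqrt T\rceil$ and $0$. It increases at no more than $N$ integers. Hence some $j_0\in(-\lceil h\sqrt T\rceil,0]$ has $F(j_0)>-\infty$ and
$$F(j_0-1)\le F(j_0)-D,\qquad D:=\frac{h^2\sqrt T-2\log T}{N}\to\infty.$$

Let $j_1$ maximize $F(j)-sj/2$ over $j\ge j_0$. A maximizer exists because $F\le0$. Comparing with $j=0$ and using (9) gives $(s/2-h)j_1\le2\log T$.

Set $x_T=u_{j_1}$. By (8), $|x_T-x'_T|\le Ch+2W/\sqrt T$, so $W|x_T-x'_T|\to0$. Proposition 4 gives a flat Bayes limit at $(x_T)$ along a subsequence.

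The inequality $F(j)\le F(j_1)+s(j-j_1)/2$ holds for $j\ge j_0$ by maximality. It extends to $j_0-2D/s\le j<j_0$, because there $F(j)\le F(j_0)-D\le F(j_0)+s(j-j_0)/2$. Therefore the measure $\rho_T=e^{-F(j_1)}\lambda$ satisfies, in local coordinates at $x_T$,
$$\rho_T(q^\star\le0)=1,\qquad\rho_T(q^\star\le i)\le e^{si/2}\quad\text{for all integers }i\ge-2D/s.\tag{10}$$

#### Two incompatible limits

By (3) and (10), $\rho_T$ satisfies (7). Along a further subsequence it has a Bayes limit $\rho$, and $\rho(q^\star<1)\le e^{s/2}$. We check that $\rho$ has mass off the diagonal.

Apply Proposition 1 with the weight $e^{-s(q^\star)_+}$, whose $\rho_T$-integral is bounded by (10). This gives $\rho_T(q^\star\le0,\ g\ge L)\le C/L$. Fix an integer $L$ with $C/L\le1/4$ and $e^{-sL/2}\le1/4$. By (3) and (10), for large $T$ the compact set
$$\{-L\le q^\star\le0,\ \ c_0\le|q_1-q_2|\le L\}$$
has $\rho_T$-mass at least $1/2$. It therefore has $\rho$-mass at least $1/2$. So $\rho$ is left-finite, contradicting Proposition 5. ∎

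### 5.3. Proof of Theorem 2

**(a)** It suffices to obtain additive error $C\varepsilon\sqrt T$ for small $\varepsilon$. Put
$$n=\left\lceil\frac{\varepsilon^2T}{10\log(1/\varepsilon)}\right\rceil,\qquad b=\lceil\varepsilon\sqrt T\rceil,\qquad\omega=\frac{20\log(1/\varepsilon)}{\varepsilon},$$
and let $Q_x=\{\mathbf p\in[0,1]^2:\max_k|p_k-x|\le\omega/\sqrt T\}$.

Run the paired test for at most $n$ pairs. If an arm wins, commit to it. Otherwise let $\tilde x$ be the average observed reward, and start afresh a policy attaining $V_T(Q_{\tilde x})$. There are three additional costs.

First, the test costs at most $b$.

Second, the worse arm wins with probability at most $e^{-b^2/(2n)}\le\varepsilon^4$ by Hoeffding's maximal inequality, and at most $e^{-\varepsilon g}$ by (5). This costs at most $g\sqrt T\,\varepsilon^2e^{-\varepsilon g/2}\le\varepsilon\sqrt T$.

Third, suppose no arm wins and $\mathbf p\notin Q_{\tilde x}$. Both empirical means are within $b/(2n)\le\omega/(2\sqrt T)$ of $\tilde x$. So one of them errs by at least $M/(2\sqrt T)$, where $M=\max\{\omega,g/2\}$. This has probability at most $4e^{-nM^2/(2T)}\le4e^{-\varepsilon M}$, and costs at most $8Me^{-\varepsilon M}\sqrt T\le C\varepsilon\sqrt T$.

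Hence some $x$ has $V_T(Q_x)\ge V_T-C\varepsilon\sqrt T$. By Lemma 1, $Q_x$ meets $\mathcal M$, so it lies in $[a/2,1-a/2]^2$ for large $T$.

Consider two points of $Q_x$ at distance at most $d/\sqrt T$. Under any policy, their history laws are within $Cd$ in total variation, by Pinsker's inequality. The regret of a fixed action sequence is at most $2\omega\sqrt T$ and differs by at most $2d\sqrt T$ between the points. Expected regrets thus differ by at most $C\omega d\sqrt T$. Taking $d=\varepsilon/\omega$ gives a sufficient grid with $O(\omega^4/\varepsilon^2)=O(\varepsilon^{-7})$ points.

**(b)** Otherwise, along a sequence of horizons, there are symmetric priors $\mu_T$ with at most $2N$ atoms and $V_T-B(\mu_T)=o(\sqrt T)$. By Lemma 1, an atom in $\mathcal M$ has weight at least $a/(2N)$. Let $x_T$ be its larger mean.

Then $(x_T)$ is an anchor of any sufficiently slowly growing width, so Proposition 4 gives a flat Bayes limit. Along a further subsequence, $\mu_T$ itself has a left-finite Bayes limit at $(x_T)$. This contradicts Proposition 5. ∎

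## Appendix A. Proofs of the supporting results

### A.1. Moderate gaps and translations

**Proof of Lemma 1.** Put $\epsilon=c_0/8$. Run the paired test with $b=\lceil\epsilon\sqrt T\rceil$ and commit to the winner. By (5), the regret is at most $b+\sqrt T\,ge^{-\epsilon g/v}$, and
$$ge^{-\epsilon g/v}\le\min\{g,\ ge^{-\epsilon g},\ v/\epsilon\}\le1/\epsilon.$$
Outside $\mathcal M$, for large $T$, we have $g<a$, or $g>1/a$, or $v\le2a$. For small $a$ the minimum is then at most $\epsilon$. Thus
$$4\epsilon\sqrt T\le B(\mu)\le3\epsilon\sqrt T+\mu(\mathcal M)\sqrt T/\epsilon.$$
So $\mu(\mathcal M)\ge\epsilon^2$, and we may take $a\le\epsilon^2$. ∎

**Proof of Lemma 2.** Facing $\mathbf p$, replace each observation independently, with probability $\gamma$, by a $\operatorname{Ber}(w)$ draw. Feed the results to a Bayes policy for $\mu'$. It sees the transformed instance, whose gap is $(1-\gamma)\Delta$. The resulting policy has risk $B(\mu')/(1-\gamma)$ under $\mu$. ∎

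### A.2. Reweighting

Both proofs interrupt $\pi^\star$ to insert a probe that reads a fresh tape. If $\pi^\star$ is resumed, it does not see the inserted rewards, and actions beyond round $T$ are dropped. An insertion therefore increases regret by at most the regret of the inserted pulls. By (3), no modification can lower the $\lambda$-average regret.

**Proof of Proposition 1.** Let $M\ge M_0$, where $M_0\ge1$ is a large absolute constant, and put $\delta=M/\sqrt T$. For $x\in\delta\mathbb Z$, consider a nonempty cell
$$Q=\{\mathbf p\in[0,1]^2:\ x\le p_2<x+\delta,\ \ 8\delta\le p_1-p_2<16\delta\}.$$
Then $0\le x\le1-8\delta$. Put $m=\lfloor V_T/(32\delta)\rfloor$, so that $m\delta\ge V_T/64\ge s\sqrt T$. Let $E$ be the event that the first $m$ entries on arm 2's tape have mean in $[x-\delta,x+2\delta]$.

If $\pi^\star$ makes an $m$th pull of arm 2 and $E$ occurs, insert a probe of arm 1 with level $x+4\delta$, tolerance $1/\delta$ and length $T$. Resume $\pi^\star$ if it fails. This cannot increase regret when $p_1\ge p_2$.

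*Gain on $Q$.* Let $\mathbf p\in Q\cap\operatorname{supp}\lambda$. The probe fails with probability at most $e^{-32}$, independently of the original run. If it does not fail, all later regret is saved. Let $\tilde n_2$ be the original number of pulls of arm 2. By (3) and Hoeffding's inequality, the saving is at least
$$\tfrac12\mathbb E\big[\mathbf 1_E\,\Delta(\tilde n_2-m)_+\big]\ge\tfrac12\big(V_T-16\delta m-32M\sqrt T\,e^{-2sM}\big)\ge V_T/8.$$

*Loss when $p_1<p_2$.* Write $t=\sqrt T|p^\star-x|$. By (4), the loss is at most
$$\mathbb P(E)\big(2/\delta+T(p^\star-x-4\delta)_+\big).$$
For $t\le4M$, this is at most $2\sqrt T/M$. For $t>4M$, the distance from $p^\star$ to $[x-\delta,x+2\delta]$ is at least $|p^\star-x|/2$. Hence $\mathbb P(E)\le e^{-m|p^\star-x|^2/2}\le e^{-2st}$, and the loss is at most $2te^{-2st}\sqrt T$.

Comparing gain and loss gives
$$\frac{c_0}8\lambda(Q)\le\int\Big(\frac2M\mathbf 1\{t\le4M\}+2te^{-2st}\mathbf 1\{t>4M\}\Big)d\lambda.$$
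Multiply by $\phi(x+4\delta)$. This number is at least $\phi(p^\star)$ on $Q$. It is at most $\phi(p^\star)$ when $t\le4M$, and at most $e^{st}\phi(p^\star)$ everywhere.

Now sum over $x$. For fixed $\mathbf p$, at most nine values of $x$ have $t\le4M$, and at most two have $t\in(jM,(j+1)M]$ for each $j\ge4$. We obtain
$$\int_{\{8M\le\sqrt T(p_1-p_2)<16M\}}\phi(p^\star)\,d\lambda\le\frac CM\int\phi(p^\star)\,d\lambda.$$
For $L\ge8M_0$, sum over $M=2^iL/8$, $i\ge0$, and use symmetry. Smaller $L$ are covered by enlarging $C$. ∎

**Proof of Proposition 2.** Write $\phi(u)=e^{-h_T\sqrt Tu}$, and let $\pi'$ be Bayes for $\mu_T$. Fix a small $\beta>0$ and put $m=\lceil\beta T\rceil$. After $2m$ rounds of $\pi^\star$, select an arm with at least $m$ pulls, and let $\tilde p$ be the mean of its first $m$ rewards. Proceed as follows.

1. With probability $1-\phi(\tilde p)$, continue $\pi^\star$ unchanged. Otherwise probe the other arm with level $\tilde p$, tolerance $\sqrt m$ and length $m$.
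2. Put $\tilde u=\tilde p$ if the probe fails. Otherwise let $\tilde u$ be the larger of $\tilde p$ and the probe's mean reward.
3. With probability $\phi(\tilde u)/\phi(\tilde p)$, start $\pi'$ afresh. Otherwise resume $\pi^\star$.

Define $\tilde u$ and the probe's regret $\tilde c$ from the tapes, whether or not the probe is used. Let $\tilde r$ be the regret of the original run after round $2m$. Optimality of $\pi^\star$ under $\lambda$ gives
$$\int\mathbb E[\phi(\tilde u)\tilde r]\,d\lambda\le\int\Big(\mathbb E[\phi(\tilde u)]\,R(\pi',\mathbf p)+\mathbb E[\phi(\tilde p)\tilde c]\Big)d\lambda.\tag{11}$$

Consider the means of the first $m$ entries on the two original tapes and on the probe tape. Let $\tilde e/\sqrt m$ be the largest of their three errors, so that $\mathbb P(\tilde e>t)\le6e^{-2t^2}$. We have $\sqrt m|\tilde u-p^\star|\le\tilde e$ unless the probed arm is better, $\tilde p<p^\star$, and the probe fails. Given the first $2m$ rounds, such a failure has probability at most $e^{-8\sqrt m(p^\star-\tilde p)}$. Therefore
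$$\mathbb P\big(\sqrt m|\tilde u-p^\star|>t\big)\le6e^{-2t^2}+e^{-8t}.$$
Since $h_T\sqrt{T/m}\to0$, it follows that $\mathbb E|\phi(\tilde u)/\phi(p^\star)-1|\to0$ uniformly in $\mathbf p$.

The probe has positive regret only when the selected arm is better. In that case $\sqrt m|\tilde p-p^\star|\le\tilde e$, and (4) bounds the probe's conditional expected regret by $\sqrt m+1+m|\tilde p-p^\star|$. Hence $\mathbb E[\phi(\tilde p)\tilde c]\le C\sqrt m\,\phi(p^\star)$ for large $T$, with $C$ absolute.

Take $L=\beta^{-1/2}$. At support points with $g\le L$, we have $0\le\tilde r\le L\sqrt T$ and $\mathbb E\tilde r\ge V_T-2mL/\sqrt T$. These points have $\mu_T$-mass at least $1-C/L$ by Proposition 1. Dividing (11) by $\int\phi(p^\star)\,d\lambda$ and using (2) gives
$$V_T-\big(C\sqrt\beta+o(1)\big)\sqrt T\le(1+o(1))B(\mu_T).$$
Let $\beta\downarrow0$. ∎

### A.3. Anchors and flat limits

**Proof of Proposition 3.** Write $W=W_T$, $n=\lceil T/W^2\rceil$ and $b=\lceil4\sqrt n\rceil$. Draw $\mathbf p$ from $\mu_T$ and run the paired test for at most $n$ pairs. Let $\tilde x$ be the total number of successes divided by $2n$. The conditional law $\mu^x$ of $\mathbf p$ given $\tilde x=x$ is symmetric.

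The test costs at most $\min\{b,n\Delta\}\le C(\sqrt T/W)\min\{1,g/W\}$. By the tail assumption, its average cost is $o(\sqrt T/W)$. Following it with a fresh Bayes policy for $\mu^{\tilde x}$ shows that $B(\mu_T)\le\mathbb E B(\mu^{\tilde x})+o(\sqrt T/W)$. The nonnegative variable $V_T-B(\mu^{\tilde x})$ thus has mean $o(\sqrt T/W)$. By Markov's inequality, it is bounded by a deterministic $o(\sqrt T/W)$ with probability tending to one.

For $\mathbf p\in\mathcal M$ and large $T$, we have $\Delta\le1/\sqrt n$. Kolmogorov's inequality bounds the probability that the test stops early by $1/18$. The mean of the first $n$ pairs differs from $(p_1+p_2)/2$ by more than $1/\sqrt n$ with probability at most $1/8$. So $|\tilde x-p^\star|\le2W/\sqrt T$ with probability at least $1/2$. By Lemma 1, the variable
$$\mu^{\tilde x}\big(\mathcal M\cap\{|p^\star-\tilde x|\le2W/\sqrt T\}\big)$$
has mean at least $a/2$. It is therefore at least $a/4$ with probability at least $a/4$.

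Finally, values of $\tilde x$ having probability below $1/T$ carry total probability at most $(2n+1)/T\to0$. Some value $x'_T$ therefore has probability at least $1/T$ and satisfies both preceding bounds. Taking $\mu'_T=\mu^{x'_T}$ proves (6) and the mass bound. ∎

**Proof of Proposition 4.** By (6), $x'_T\in[a/2,1-a/2]$ for large $T$. Pass to a subsequence on which $x_T$ converges. Put
$$\gamma=\frac2a\Big(|x_T-x'_T|+\frac{4W}{\sqrt T}\Big)=o(1/W).$$
For $|z|\le4W$, let $\mu_{T,z}$ be the image of $\mu'_T$ under
$$p_k\mapsto x_T+z/\sqrt T+(1-\gamma)(p_k-x'_T).$$
This is the map in Lemma 2 with $w=x'_T+(x_T-x'_T+z/\sqrt T)/\gamma\in[0,1]$. Since $\pi^\star$ is minimax, uniformly in $z$,
$$\mathcal E(\mu_{T,z})\le V_T-(1-\gamma)B(\mu'_T)=o(\sqrt T/W).$$
Define $\kappa(z)=(1-|z|/(4W))_+$ and $\nu_T=\int\kappa(z)\mu_{T,z}\,dz$. Subadditivity gives $\mathcal E(\nu_T)=o(\sqrt T)$.

If a point under $\mu_{T,0}$ has local coordinates $(t_0,\xi)$, then $\nu_T$ spreads its mass along the line $\{(t,\xi)\}$ with density $\kappa(t-t_0)\le1$. This gives the growth bound in (7). Also, $|\kappa(t-t_0)-\kappa(t_0)|\le|t|/(4W)$. So along a subsequence $\nu_T$ converges vaguely to $dt\otimes\nu_0$, where $\nu_0$ is the vague limit of the $\xi$-marginal of $\kappa(t_0)\mu_{T,0}$.

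The measure $\nu_0$ is finite and symmetric. For large $T$, the points counted in (6) have $\kappa(t_0)\ge1/4$ and $|\xi|\in[a/4,1/a]$. Thus $\nu_0(\xi\ne0)>0$. ∎

### A.4. The end of the horizon

**Proof of Proposition 5.** Suppose that $\nu$ is a flat Bayes limit and $\rho$ a left-finite one at $x_T\to x$. Put $\sigma^2=x(1-x)$. Let $\mathbb P_{\mathbf q}$ be the law of the run of $\pi^\star$ at local parameter $\mathbf q$.

The *state* after a round is $(n_1/T,y_1,y_2)$. Here $n_k$ is the pull count of arm $k$, $\hat p_k$ is its empirical mean, and $y_k=\sqrt T(\hat p_k-x_T)$, with $y_k=0$ if $n_k=0$. Let $\tilde{\mathbf z}$ be the final state and $\tilde{\mathbf z}^\eta$ the state with $\lfloor\eta T\rfloor$ rounds left. Let $\tilde\alpha$ be the fraction of these last rounds given to arm 2.

Call $\mathbf z\in\Omega=(0,1)\times\mathbb R^2$ *reachable* if $\limsup_T\mathbb P_0(\tilde{\mathbf z}\in U)>0$ for every neighborhood $U$ of $\mathbf z$. The reachable set $\mathcal R$ is closed in $\Omega$. By a finite covering argument, a compact subset of $\Omega$ meets $\mathcal R$ whenever all its neighborhoods have this property.

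By Donsker's theorem, the centered and rescaled partial sums of the tapes are asymptotically equicontinuous. Hence, for every neighborhood $U$ of a reachable point,
$$\liminf_{\eta\downarrow0}\ \limsup_T\ \mathbb P_0(\tilde{\mathbf z}^\eta\in U)>0.\tag{12}$$

*Step 1: an unbalanced state is reachable.* Let $A=16C_0$, and let $\tilde\theta$ be the final share of arm 1. The regret bound (2) and Markov's inequality give
$$\mathbb P_{(A,0)}(\tilde\theta<3/4)\le1/4,\qquad\mathbb P_{(A,2A)}(\tilde\theta>1/2)\le1/8.$$
The event $\{\tilde\theta>1-\beta\}$ depends on arm 2's tape only through its first $\lceil\beta T\rceil$ entries. By Pinsker's inequality, its probabilities at these two parameters differ by at most $C\sqrt\beta$. For a small fixed $\beta$, therefore,
$$\mathbb P_{(A,0)}(3/4\le\tilde\theta\le1-\beta)\ge1/2.$$
The likelihood ratio of the first $T$ tape entries has bounded second moment under $\mathbb P_0$. By Cauchy–Schwarz, the same event has $\mathbb P_0$-probability bounded away from zero. On this event, $y_1$ and $y_2$ are tight by Kolmogorov's inequality. So $\mathcal R$ contains a point with $\theta\ge3/4$.

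*Step 2: the remaining rewards can move the state.* With $\lfloor\eta T\rfloor$ rounds left, the unread tapes are independent of the history. Let $\tilde X_k(t)$ be the sum of the next $\lfloor tT\rfloor$ entries on tape $k$, each centered at $x_T$, divided by $\sqrt T$. If that arm has $\theta_kT$ pulls and receives $tT$ more, its coordinate changes as follows:
$$y_k\ \longmapsto\ \frac{\theta_ky_k+\tilde X_k(t)}{\theta_k+t}.\tag{13}$$

Fix $\mathbf z=(\theta,y_1,y_2)\in\mathcal R$, $\mathbf e\in\mathbb R^2$ and $\epsilon>0$. With $(\theta_1,\theta_2)=(\theta,1-\theta)$, define
$$S=\Big\{\max_k\sup_{t\le\eta}|\tilde X_k(t)-\theta_ke_kt/\eta|<\epsilon\Big\}.$$
By the Cameron–Martin formula and Jensen's inequality, shifting a symmetric set by a path of Cameron–Martin norm $r$ multiplies its Wiener measure by at least $e^{-r^2/2}$. Donsker's theorem therefore gives, for small $\eta$,
$$\liminf_T\mathbb P_0(S)\ge\tfrac12\exp\big(-\|\mathbf e\|^2/(2\sigma^2\eta)\big).\tag{14}$$
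On $S\cap\{\|\tilde{\mathbf z}^\eta-\mathbf z\|<\epsilon\}$, formula (13) places the final state within $C(\epsilon+\eta)+o(1)$ of
$$\big(\theta,\ y_1+(1-\tilde\alpha)e_1,\ y_2+\tilde\alpha e_2\big).\tag{15}$$
By (12), (14) and independence, this event has positive limit superior probability. Since $\epsilon$ and $\eta$ can be arbitrarily small, *$\mathcal R$ meets the segment joining $(\theta,y_1+e_1,y_2)$ to $(\theta,y_1,y_2+e_2)$.*

*Step 3: a Bayes limit dictates the last actions.* For any Bayes limit $\mu$, with approximating measures $\mu_T$, define the continuous function
$$G_\mu(\theta,y_1,y_2)=\int(q_1-q_2)\exp\Big(-\frac{\theta(q_1-y_1)^2+(1-\theta)(q_2-y_2)^2}{2\sigma^2}\Big)d\mu.$$
We claim that if $G_\mu(\mathbf z)>0$, then there are a neighborhood $U_0$ of $\mathbf z$ and $c_1>0$ such that, for all small $\eta$,
$$\limsup_T\ \mathbb E_0\big[\mathbf 1\{\tilde{\mathbf z}^\eta\in U_0\}\,\tilde\alpha\big]\le e^{-c_1/\eta}.\tag{16}$$

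Take a closed ball $U_1\subset\Omega$ around $\mathbf z$ on which $G_\mu>0$. Let $U_0$ be the concentric ball of half the radius, and let $E=\{\tilde{\mathbf z}^\eta\in U_0\}$. Compare $\pi^\star$ with the policy that commits to arm 1 on $E$. By (7), for fixed $\eta$,
$$\int(q_1-q_2)\,\mathbb E_{\mathbf q}[\mathbf 1_E\tilde\alpha]\,d\mu_T\le o(1).\tag{17}$$

The likelihood ratio of a history with respect to $\mathbb P_0$ is
$$\tilde L(\mathbf q)=\exp\sum_kn_k\big[\operatorname{kl}(\hat p_k,x_T)-\operatorname{kl}(\hat p_k,p_k)\big],$$
where $\operatorname{kl}$ is the Bernoulli divergence. On $\{\tilde{\mathbf z}\in U_1\}$, Pinsker's inequality gives $\tilde L(\mathbf q)\le Ce^{-c\|\mathbf q\|^2}$. For bounded $\mathbf q$, Taylor expansion gives, uniformly on that event,
$$\log\tilde L(\mathbf q)=\sum_k\frac{n_k}{T}\,\frac{y_k^2-(q_k-y_k)^2}{2\sigma^2}+o(1).$$
Vague convergence and the growth bound in (7) now show that $\int(q_1-q_2)\tilde L\,d\mu_T\ge c>0$ on that event, for large $T$. The part of (17) coming from $\{\tilde{\mathbf z}\in U_1\}$ is thus at least $c\,\mathbb E_0[\mathbf 1_E\tilde\alpha\,\mathbf 1\{\tilde{\mathbf z}\in U_1\}]$.

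For the remaining part, the same likelihood bound at the earlier round gives $\mathbb P_{\mathbf q}(E)\le Ce^{-c\|\mathbf q\|^2}$, uniformly in small $\eta$. Parameters with $\|\mathbf q\|>\eta^{-1/2}$ therefore contribute at most $Ce^{-c/\eta}$ in absolute value.

For the other parameters, $\tilde X_k$ has drift at most $\sqrt\eta$ over $[0,\eta]$. By (13), moving from $U_0$ to the outside of $U_1$ requires $|\tilde X_k(t)|\ge c$ for some $k$ and $t\le\eta$. Hoeffding's maximal inequality bounds the conditional probability of this by $4e^{-c/\eta}$. These parameters also contribute at most $Ce^{-c/\eta}$, and the same estimate bounds $\mathbb P_0(E,\ \tilde{\mathbf z}\notin U_1)$. This proves (16).

If $G_\mu(\mathbf z)<0$, the same bound holds with $1-\tilde\alpha$ in place of $\tilde\alpha$. By (12), the two bounds cannot both hold at a reachable point. Hence
$$G_\nu(\mathbf z)\,G_\rho(\mathbf z)\ge0\qquad\text{for all }\mathbf z\in\mathcal R.\tag{18}$$

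*Step 4: a half-line of ties is reachable.* In the coordinates $(t,\xi)$, the quadratic form in $G_\mu$ equals
$$\big(t+(2\theta-1)\xi-\theta y_1-(1-\theta)y_2\big)^2+\theta(1-\theta)\big(2\xi-(y_1-y_2)\big)^2.\tag{19}$$
Integrating over $t$ and pairing $\xi$ with $-\xi$ shows that $G_\nu$ has the sign of $y_1-y_2$.

Let $\mathbf z=(\theta,y_1,y_2)\in\mathcal R$ with $y_1>y_2$, so that (16) applies. In Step 2 take $\mathbf e=(e,0)$ with $e^2\le c_1\sigma^2$, and take $\epsilon$ small. By (12) and (14), the event leading to (15) has limit superior probability at least $c_\epsilon\exp(-c_1/(2\eta))$, with $c_\epsilon>0$ independent of small $\eta$. By (16), its intersection with $\{\tilde\alpha>\epsilon\}$ has limit superior probability at most $\epsilon^{-1}\exp(-c_1/\eta)$. This is smaller for small $\eta$. Letting $\epsilon\downarrow0$ in (15) shows that $(\theta,y_1+e,y_2)\in\mathcal R$.

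The set $\{y>y_2:(\theta,y,y_2)\in\mathcal R\}$ is therefore nonempty, open and closed in $(y_2,\infty)$. It is the whole interval, and closedness gives $(\theta,y_2,y_2)\in\mathcal R$. The case $y_2>y_1$ is symmetric. So lowering the larger coordinate of a reachable point to the smaller one gives a reachable tie.

Step 1 now supplies a reachable tie $(\theta,w_0,w_0)$ with $\theta\ge3/4$. Apply Step 2 with $\mathbf e=(-\epsilon,-\epsilon)$ and then lower the larger coordinate. This gives a reachable tie that is lower by an amount in $[\epsilon/2,\epsilon]$. Iterating, letting $\epsilon\downarrow0$ and using closedness, we obtain
$$(\theta,w,w)\in\mathcal R\qquad\text{for all }w\le w_0.\tag{20}$$

*Step 5: the limits disagree.* Let $H(\ell)=\int_{-\infty}^{w_0}e^{-(\ell-w)^2/(2\sigma^2)}dw$, and put $\ell=t+(2\theta-1)\xi$. By (19),
$$\int_{-\infty}^{w_0}G_\rho(\theta,w,w)\,dw=\int2\xi\,e^{-2\theta(1-\theta)\xi^2/\sigma^2}H(\ell)\,d\rho.$$
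To justify the exchange of integrals, note that the last integrand is bounded and $\rho(q^\star\le0)<\infty$. On $\{q^\star>0\}$ we have $|t|\le\ell_++|\xi|$, so its absolute value is at most $Ce^{-c\|\mathbf q\|^2}$, which is integrable by (7).

The function $H$ is strictly decreasing, $2\theta-1>0$, and $\rho$ is symmetric with $\rho(\xi\ne0)>0$. Pairing $\xi$ with $-\xi$ shows that the integral is negative. Hence $G_\rho(\theta,w,w)<0$ for some $w<w_0$.

This point is reachable by (20). Apply Step 2 to it with $\mathbf e=(\epsilon,-\epsilon)$. For small $\epsilon$, we obtain a reachable point with $y_1-y_2=\epsilon$ at which $G_\rho$ is still negative. There $G_\nu>0$, contradicting (18). ∎
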